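\documentclass[tbtags]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand\E{\mathbb{E}}
\newcommand\Z{\mathbb{Z}}
\newcommand\GG{G_{\mathbb{Z}^2_N,p_d}}
\newcommand\RR{\mathcal{R}}
\newcommand\mst{m_{\mathrm{st}}}

\begin{document}

\title[Smallest percolating sets]{Smallest percolating sets on \\ a random graph coupled with a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how few well-chosen vertices can activate the whole of the random graph $\GG$ of Janson, Kozma, Ruszink\'o and Sokolov. This is the $N\times N$ torus in which each pair of vertices at distance $d\ge2$ receives a long edge with probability $p_d=c/(Nd)$. For fixed $c>0$ and ordinary two-neighbor bootstrap percolation we prove that, \emph{whp}, the minimum is
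$(\frac12+o(1))\sqrt{\pi N/(c(4\ln 2-1))}$.
The same holds for the non-monotone process with threshold two, provided that the chosen vertices may be activated at different times. If they must all be activated at time zero, we determine the non-monotone minimum up to a factor $1.21$. We prove corresponding results for $p_d=cN^{\alpha-2}d^{-\alpha}$ with fixed $0\le\alpha<2$, where the minimum has order $N^{(2-\alpha)/(3-\alpha)}$.
\end{abstract}

\maketitle

\section{Introduction}

In two-neighbor bootstrap percolation, a process that goes back to Chalupa, Leath and Reich \cite{CLR}, some vertices of a graph are active at the start. These are called \emph{seeds}. Any vertex with two active neighbors then becomes active and remains so, and the set of seeds \emph{percolates} if activity reaches every vertex. For random seeds the process is well understood on the square grid, through the work of Aizenman and Lebowitz \cite{AL} and Holroyd \cite{Hol}, and on the random graph $G_{n,p}$, through the work of Janson, {\L}uczak, Turova and Vallier \cite{JLTV}. Coker and Gunderson \cite{CG} found the sharp threshold on the grid for a non-monotone variant, in which an active vertex without active neighbors recovers.

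One may also choose the seeds, and ask for the smallest percolating set. On the $N\times N$ grid its size is $N$, by a folklore argument based on the fact that the perimeter of the active set never increases; see, e.g., Balogh and Pete \cite{BP}. Expanders were treated in \cite{CFKR}. Feige, Krivelevich and Reichman \cite{FKR} showed that on $G_{n,d/n}$ the minimum has order $n/(d^2\log d)$ for a wide range of $d\to\infty$, and Angel and Kolesnik \cite{AK} improved the constant in the lower bound.

Less is known when a lattice and a random graph are superposed, as in the small world of Newman and Watts \cite{NW}. Turova and Vallier \cite{TV} studied random seeds on the union of a cycle and $G_{n,p}$. Ghasemiesfeh, Ebrahimi and Gao \cite{GEG} studied the speed of spreading in small worlds whose local edges are rich enough to carry the activity from a bounded set of seeds. Janson, Kozma, Ruszink\'o and Sokolov \cite{JKRS} introduced the graph $\GG$ and non-monotone rules $\RR_k$ on it, and showed that under $\RR_2$ a random initial set of density $o(1)$ can percolate. We know of no earlier work on the smallest percolating sets of this graph, or of the torus with uniformly placed long edges.

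In this paper we consider the following family of graphs. Fix $c>0$ and $0\le\alpha<2$. Take the torus grid $\Z_N^2$, whose edges are called \emph{short}. Independently for each pair of vertices at torus distance $d\ge2$, add a \emph{long} edge with probability
\begin{equation}\label{pd}
p_d=cN^{\alpha-2}d^{-\alpha}.
\end{equation}
We write $G=\GG$ for the result. The power of $N$ keeps the expected degree bounded. The graph of \cite{JKRS} is the case $\alpha=1$, and $\alpha=0$ gives the union of the torus and $G_{n,c/n}$ with $n=N^2$.

The short edges alone require order $N$ seeds, and the long edges alone require order $N^2$. We show that together they require $(\kappa+o(1))N^{(2-\alpha)/(3-\alpha)}$ seeds \emph{whp}, with an explicit constant $\kappa=\kappa(c,\alpha)$. The same asymptotics hold for the rule $\RR_2$ if we may choose the time at which each seed is activated. If all seeds must be activated at time zero, we obtain the same order for $\RR_2$, with explicit upper and lower constants that do not match.

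The optimal strategy is easy to describe. Grow an active square. The next row comes for free if a long edge joins it to the square, and otherwise it is blocked. A single seed at a corner gets past one blocked row and one blocked column. The main work is to show that nothing is asymptotically better, although a competing strategy can see the whole graph, grow many regions that help each other, and put seeds at the far ends of useful edges. For this we combine the perimeter argument with a version of the rectangles process of \cite{AL,Hol}. The idea of recording the growth only coarsely and then solving a variational problem comes from Holroyd \cite{Hol}. Bounds on the number of edges spanned by active sets also underlie the lower bound in \cite{FKR}. What connects these ingredients here is a charging argument (Lemma~\ref{charge}), which shows that, up to negligible errors, no seed is worth more than two blocked rows or columns, wherever it is placed.

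Section~\ref{sprop} collects the properties of $G$ that we need, and Section~\ref{sproc} defines the processes and states the theorems. The upper bounds are proved in Section~\ref{supper} and the lower bound in Section~\ref{slower}. Two calculus facts are left to the Appendix.

Limits are taken as $N\to\infty$, and $N$ is assumed to be large. An event holds \emph{whp} if its probability tends to $1$. The letters $C,C_0,C_1,c'$ denote positive constants that depend only on $c$ and $\alpha$, and $C$ may change from line to line. The symbols $O$, $\Omega$ and $o$ may also depend on the fixed parameters $K$ and $h$ below, but they are uniform over all vertex sets under consideration.

\section{Properties of $\GG$}\label{sprop}

Throughout we put
\[
\beta=3-\alpha,\qquad \delta=1-\alpha/2,\qquad L=N^{(2-\alpha)/(3-\alpha)}.
\]
Thus $L\le N^{2/3}$ is a positive power of $N$, and $p_d=cL^{-\beta}d^{-\alpha}$. Let
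\begin{equation}\label{gamma}
\gamma=\int_{[0,1]^3}\frac{dx\,dx'\,dy}{(|x-x'|+y)^{\alpha}},\qquad \mu(x)=c\gamma x^\beta,
\end{equation}
and
\begin{equation}\label{kappa}
\kappa=\int_0^\infty e^{-\mu(x)}\,dx=\Gamma(1+1/\beta)\,(c\gamma)^{-1/\beta}.
\end{equation}
The number $\mu(x)$ is the limiting expected number of long edges between a square of side $xL$ and the row adjacent to it.

A \emph{rectangle} is a product of two arcs of $\Z_N$. Its \emph{semiperimeter} $\phi$ is its number of rows plus its number of columns. All distances are torus distances.

\subsection{Expected numbers of long edges}

Let $p(u,v)$ be the probability that $uv$ is a long edge, so that $p(u,v)=0$ at distances $0$ and $1$. For $U\subseteq\Z_N^2$ put
\[
\rho_U(z)=\sum_{u\in U}p(z,u),\qquad M(U)=\frac12\sum_{z\in U}\rho_U(z).
\]
Then $M(U)$ is the expected number of long edges inside $U$.

\begin{claim}\label{rho}
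For all $U$ and $z$ we have $\rho_U(z)\le CL^{-1}(|U|/L^2)^{\delta}$. In particular, $\rho_U(z)\le C$.
\end{claim}

\begin{proof}
Let $D=|U|^{1/2}$. At most $4d$ vertices lie at distance $d$ from $z$, so
\[
\rho_U(z)\le cL^{-\beta}\Bigl(\sum_{1\le d\le D}4d^{1-\alpha}+|U|D^{-\alpha}\Bigr)\le CL^{-\beta}|U|^{\delta}.
\]
Both bounds follow, since $\beta=1+2\delta$ and $L^\beta=N^{2\delta}$.
\end{proof}

Among sets of given total semiperimeter, a single square spans asymptotically the most long edges.

\begin{lemma}\label{iso}
Fix $K>0$. If $U$ is a union of rectangles whose semiperimeters sum to at most $s\le KL$, then
\[
M(U)\le 2L\int_0^{s/2L}\mu(x)\,dx+o(L).
\]
\end{lemma}

\begin{proof}
We have $U\subseteq X\times Y$ for sets $X,Y\subseteq\Z_N$ with $|X|+|Y|\le s$. Let $n=\lceil KL\rceil$. By averaging, some arc of $n$ points contains at most $n^2/N=o(L)$ points of $X$. Delete these points from $X$, and do the same for $Y$. This removes $o(L^2)$ vertices from $X\times Y$, so by Claim~\ref{rho} it lowers $M(X\times Y)$ by $o(L)$.

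List the remaining points of $X$ as $x_1,\dots,x_a$ in cyclic order, starting after the emptied arc. Since $a\le n$, the distance between $x_i$ and $x_j$ in $\Z_N$ is at least $|i-j|$. The same applies to the $b$ remaining points of $Y$. Hence
\[
M(U)\le\frac{c}{2L^{\beta}}\sum_{\substack{u,v\in[a]\times[b]\\ u\ne v}}\|u-v\|_1^{-\alpha}+o(L)=L\,F(a/L,b/L)+o(L),
\]
where
\begin{equation}\label{F}
F(a,b)=\frac c2\iint_{([0,a]\times[0,b])^2}\|u-v\|_1^{-\alpha}\,du\,dv .
\end{equation}
The Riemann approximation is uniform. Indeed, pairs at distance at most $\varepsilon L$ contribute $O(\varepsilon^{2-\alpha}L)$ to either side, and the kernel is uniformly continuous away from the diagonal. Finally, we show in the Appendix that $F(a,b)\le2\int_0^{(a+b)/2}\mu(x)\,dx$.
\end{proof}

\subsection{Rare configurations of long edges}\label{srare}

We use the disjointness lemma of Erd\H os and Tetali \cite{ET}. Consider any family of sets of possible long edges, and let $\nu$ be the expected number of its members that are present in $G$. By independence and the union bound,
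\begin{equation}\label{ET}
\mathbb P(\text{some $k$ pairwise disjoint members are present})\le\frac{\nu^k}{k!}\le\Bigl(\frac{e\nu}{k}\Bigr)^k.
\end{equation}
In particular, this probability is $e^{-\Omega(L)}$ if $k=\lceil L/\log N\rceil$ and $\nu=O(L^{\theta})$ for a constant $\theta<1$.

Let
\[
r=\log^3N,\qquad w=L^{9/10}.
\]
A rectangle is \emph{tiny} if $\phi<r$, \emph{medium} if $r\le\phi<w$, and \emph{large} if $\phi\ge w$. A \emph{tree of order $n$} consists of $n$ disjoint tiny rectangles together with $n-1$ long edges that connect them. The expected number of trees of order $n$ containing a given tiny rectangle is at most
\begin{equation}\label{trees}
(Cr^6)^{n-1}.
\end{equation}
Indeed, there are at most $4^{n-1}$ rooted plane trees with $n$ nodes. For each successive edge there are at most $r^2$ choices of its end in the parent rectangle. The probabilities summed over the other end total at most $C$, by Claim~\ref{rho}, and that end lies in at most $r^4$ tiny rectangles.

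\begin{lemma}\label{sparse}
There is a constant $C_0$ such that for every fixed $K$ the following holds \emph{whp}. Whenever $n\le KL$ disjoint tiny rectangles are connected to each other by long edges, their union spans at most $3n/2+C_0$ long edges.
\end{lemma}

\begin{proof}
The union $W$ has at most $KLr^2$ vertices, so Claim~\ref{rho} gives $M(W)=O(r^4L^{-\delta})\le L^{-\delta/2}$. A counterexample contains a tree of order $n$ and at least $n/2+C_0$ further long edges inside $W$. Choose $C_0$ so that $L^{\delta C_0/2}\ge N^2$. By \eqref{trees}, the probability that a counterexample exists is at most
\[
\sum_{n\ge1}N^2r^2(Cr^6)^{n-1}L^{-(\delta/2)(n/2+C_0)}\le\sum_{n\ge1}\bigl(Cr^6L^{-\delta/4}\bigr)^n=o(1).\qedhere
\]
\end{proof}

Fix $K>0$ and a positive integer $h$. Call a set \emph{simple} if it is a union of medium or large rectangles whose semiperimeters sum to at most $KL$. For a simple set $B$, let $e(B)$ be the number of long edges inside $B$. Let $n_2(B)$ be the number of vertices outside $B$ that have at least two long edges to $B$.

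A \emph{close pair} for $B$ is a pair of distinct long edges inside $B$ such that an end of one is within distance $r$ of an end of the other. A \emph{tripod} for $B$ consists of the edges of a tree of order at most $h$ whose rectangles avoid $B$, together with three long edges from these rectangles to $B$.

\begin{lemma}\label{simple}
\emph{Whp}, the following hold for all simple sets $B$ and $U$.
\begin{itemize}
\item[(i)] $e(B)+n_2(B)\le C(1+|B|/L^2)^2L$.
\item[(ii)] If $|U|\le KLw$, then at most $L/\log N$ long edges have one end in $U$ and the other in $B$.
\item[(iii)] Every edge-disjoint family of close pairs for $B$ has at most $L/\log N$ members.
\item[(iv)] Every edge-disjoint family of tripods for $B$ has at most $L/\log N$ members.
\end{itemize}
\end{lemma}

\begin{proof}
There are at most $(N^4+1)^{KL/r}=e^{o(L)}$ simple sets. It is therefore enough to show that each statement fails with probability $e^{-\Omega(L)}$ for given $B$ and $U$. Since $|B|\le K^2L^2$, Claim~\ref{rho} gives $\max\rho_B=O(1/L)$.

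For (i), apply \eqref{ET} to single edges inside $B$, and to pairs of edges from one vertex outside $B$ into $B$. The expectations are at most $M(B)$ and $\sum_z\rho_B(z)^2$, respectively. As $\sum_z\rho_B(z)\le C|B|$, both are at most
\[
C|B|\max\rho_B\le C(1+|B|/L^2)^2L.
\]
With $k=\lceil e^2\nu+L\rceil$, the bound in \eqref{ET} is at most $e^{-L}$.

For (ii)--(iv) we bound the expectations and use the remark after \eqref{ET}. In (ii) the expectation is at most $|U|\max\rho_B=O(w)$. In (iii) it is $O(|B|r^2\max\rho_B^2)=O(r^2)$. In (iv), summing over the first edge from $B$ and the rectangle that it reaches gives a factor at most $C|B|r^4$. The tree gives a factor $O(r^{6h})$, by \eqref{trees}. Each of the other two edges to $B$ gives a factor at most $hr^2\max\rho_B=O(r^2/L)$. The product is $O(r^{6h+8})$.
\end{proof}

\section{Activation processes started from chosen vertices}\label{sproc}

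Let $m(G)$ be the least size of a set that percolates in ordinary two-neighbor bootstrap percolation on $G$.

Under the rule $\RR_k$ of \cite{JKRS}, a vertex is active at time $t+1$ exactly when its closed neighborhood contains at least $k$ active vertices at time $t$. A \emph{stimulus} $(v,t)$ overrides the rule once, by making $v$ active at time $t$. At time $0$ only the stimulated vertices are active. Let $\mst(G)$ be the least number of stimuli with which all vertices eventually become and stay active under $\RR_2$. Let $m_0(G)$ be the same minimum when all stimuli must be given at time $0$. Thus $m_0(G)$ is the size of the smallest set that percolates in the sense of \cite{JKRS}. In all three problems the choices may depend on $G$.

Every vertex that is ever active under $\RR_2$ is also reached by the ordinary process started from all the stimulated vertices. Hence
\begin{equation}\label{chain}
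m(G)\le\mst(G)\le m_0(G).
\end{equation}

Threshold $2$ is the only one for which the order of magnitude is in doubt. For $k\le1$ one stimulus suffices. For $k\ge3$, a $2\times2$ block that meets no long edge and receives no stimulus stays inactive, as in \cite[Proposition 1]{JKRS}. So \emph{whp} at least order $N^2$ stimuli are needed.

\begin{theorem}\label{main}
Fix $c>0$ and $0\le\alpha<2$, and let $p_d$ be given by \eqref{pd}. Then both $m(G)/L$ and $\mst(G)/L$ converge in probability to the constant $\kappa$ in \eqref{kappa}.
\end{theorem}

Write $\eta(s)=\sum_{k\ge1}(-1)^{k-1}k^{-s}$.

\begin{theorem}\label{zero}
Under the same assumptions, for every $\varepsilon>0$, \emph{whp},
\[
\kappa-\varepsilon\le m_0(G)/L\le2\eta(1/\beta)\,\kappa+\varepsilon .
\]
\end{theorem}

\begin{corollary}
Fix $c>0$. For $p_d=c/(Nd)$, \emph{whp}, both $m(G)$ and $\mst(G)$ equal
\[
\Bigl(\frac12+o(1)\Bigr)\sqrt{\frac{\pi N}{c\,(4\ln2-1)}},
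\]
and $m(G)\le m_0(G)\le1.21\,m(G)$. For $p_d=c/N^2$, \emph{whp}, both $m(G)$ and $\mst(G)$ equal $(\Gamma(4/3)+o(1))\,c^{-1/3}N^{2/3}$.
\end{corollary}

\begin{proof}
By the Appendix, $\gamma=4\ln2-1$ for $\alpha=1$ and $\gamma=1$ for $\alpha=0$. Also $\Gamma(3/2)=\sqrt\pi/2$ and $2\eta(1/2)=1.2097\ldots$.
\end{proof}

\section{Percolation by growing a square}\label{supper}

\begin{proposition}\label{upper}
For every $\varepsilon>0$, \emph{whp}, $\mst(G)\le(\kappa+\varepsilon)L$ and $m_0(G)\le(2\eta(1/\beta)\kappa+\varepsilon)L$.
\end{proposition}

\begin{proof}
Call a vertex \emph{lit} if it is active at all large times. Extra stimuli can only enlarge the active sets, so they keep lit vertices lit. The rule $\RR_2$ has the following two properties.
\begin{itemize}
\item[(a)] A vertex with two lit neighbors is lit. So if a rectangle is lit, and one vertex of the row or column adjacent to one of its sides is lit, then this whole adjacent segment is lit.
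\item[(b)] If $u$ is active at all times from $t$ on, and a neighbor $v$ of $u$ is active at one such time, then $v$ is lit.
\end{itemize}

Let $\ell=\lceil\sqrt L\rceil$, $n_j=\min(j\ell,N)$ and $\Lambda_j=[1,n_j]^2$. We light $\Lambda_1$ by stimulating its bottom row and left column at time $0$, at a cost of $o(L)$. In stage $j$, where $n_j<N$, we pass from $\Lambda_j$ to $\Lambda_{j+1}$.

For $n_j<i\le n_{j+1}$, call column $i$ \emph{open} if a long edge joins $\{i\}\times[1,n_j]$ to $\Lambda_j$, and \emph{blocked} otherwise. Define open and blocked rows in the same way. These events, over all stages, depend on disjoint sets of vertex pairs, so they are independent. By (a), a lit rectangle $[1,a]\times[1,b]\supseteq\Lambda_j$ extends over the next column or row of stage $j$ whenever that column or row is open.

Let $q_j$ be the largest probability that a row or column of stage $j$ is blocked. Each such event involves $n_j^3$ pairs. All of them are at distance at most $3n_j$, and all but at most $2n_j$ are at distance at least $2$. The expected number of long edges among them is therefore at least $c'(n_j/L)^\beta$. For fixed $K$ and $n_j\le KL$ it equals $\mu(n_j/L)+o(1)$, by a Riemann approximation as in Lemma~\ref{iso}. Hence
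\begin{equation}\label{qj}
q_j\le e^{-c'(n_j/L)^\beta}\ \text{ for all $j$},\qquad q_j\le e^{-\mu(n_j/L)}+o(1)\ \text{ for $n_j\le KL$}.
\end{equation}

\emph{Stimuli at chosen times.} Let $X_j$ and $Y_j$ be the numbers of blocked columns and rows in stage $j$. Extend the lit rectangle $[1,a]\times[1,b]$ over open columns and rows of this stage for as long as possible. If the next column and the next row both belong to this stage and are blocked, stimulate $(a+1,b+1)$ at a sufficiently late time. One step later $(a+1,b)$ and $(a,b+1)$ are active, so by (b) and (a) the rectangle $[1,a+1]\times[1,b+1]$ is lit. Once one direction is complete, one stimulus next to the rectangle gets past each remaining blocked line in the other direction. So stage $j$ costs $\max(X_j,Y_j)$.

Both $X_j$ and $Y_j$ have mean at most $\ell q_j$ and variance at most $\ell$. The expected cost is therefore at most $\ell q_j+2\sqrt\ell$, and also at most $2\ell q_j$. We use the first bound when $n_j\le KL$ and the second otherwise. By \eqref{qj}, the expected total cost is at most
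\[
L\int_0^Ke^{-\mu(x)}\,dx+2L\int_{K}^\infty e^{-c'x^\beta}\,dx+o(L).
\]
Since $K$ is arbitrary, it is at most $(\kappa+o(1))L$. The costs of the stages are independent and lie in $[0,\ell]$, so their sum has variance $O(\ell L)=o(L^2)$. Chebyshev's inequality gives the first assertion.

\emph{Stimuli at time zero.} An isolated seed now dies at once. Following Coker and Gunderson \cite{CG}, we use diagonal pairs instead. If $(a,b)$ and $(a+1,b+1)$ are active at time $0$, then they are active at all even times, while $(a+1,b)$ and $(a,b+1)$ are active at all odd times. Suppose that $[1,a-1]\times[1,b-1]$ is lit as well. Then $(a,b-1)$ and $(a-1,b)$ are lit by (b), and so is $[1,a]\times[1,b]$ by (a). Next $(a+1,b)$ and $(a,b+1)$ are lit by (b), and so is $[1,a+1]\times[1,b+1]$.

Scan the columns of stage $j$ from left to right. Whenever column $a$ is blocked and not yet covered, cover it by the pair $\{a,a+1\}$. The last pair may overhang, which does no harm. Let $X_j'$ be the number of pairs, and define $Y_j'$ for rows in the same way. Match column pairs with row pairs in order. For matched pairs $\{a,a+1\}$ and $\{b,b+1\}$, stimulate $(a,b)$ and $(a+1,b+1)$. For an unmatched column pair stimulate $(a,1)$ and $(a+1,1)$, which keep each other active, and treat unmatched row pairs likewise. By induction along the pairs, $\Lambda_{j+1}$ is lit. The cost is $2\max(X_j',Y_j')$.

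If $\pi_a$ is the probability that a pair of this stage starts at $a$, then $\pi_a\le q_j(1-\pi_{a-1})$. Summing over $a$ gives $\E X_j'\le(\ell+1)q_j/(1+q_j)$. Moreover, $X_j'$ is the least number of pairs of consecutive columns that cover the blocked ones. So it changes by at most $1$ when one column changes its status, and its variance is $O(\ell)$. The same holds for $Y_j'$. Arguing as before, the total cost is \emph{whp} at most
\[
L\int_0^\infty\frac{2\,dx}{1+e^{\mu(x)}}+\varepsilon L.
\]
This integral equals $2\sum_{k\ge1}(-1)^{k-1}\int_0^\infty e^{-k\mu(x)}\,dx=2\eta(1/\beta)\kappa$.
\end{proof}

\section{The lower bound}\label{slower}

In this section percolation refers to the ordinary two-neighbor process. Fix $0<\varepsilon<1$ and a constant $K\ge5\kappa$, to be chosen at the end. Put $h=\lceil8K/\varepsilon\rceil$. Except in Lemma~\ref{outline}, the argument is deterministic. We assume that $G$ satisfies the conclusions of Lemmas~\ref{sparse} and~\ref{simple}, and that $A$ is a percolating set with $|A|\le\kappa L$.

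\subsection{Basic concepts}

For two rectangles $R,R'$ of semiperimeter $o(N)$ at distance $d\le2$, let $R\vee R'$ be the smallest rectangle that contains both. Considering the two coordinates separately, we get
\begin{equation}\label{vee}
\phi(R\vee R')\le\phi(R)+\phi(R')+d-2.
\end{equation}

We run a process on families of rectangles, starting from the singletons $\{v\}$, $v\in A$. A vertex is \emph{covered} if it lies in a current rectangle. There are three kinds of \emph{move}.
\begin{itemize}
\item A \emph{merge} replaces two rectangles $R,R'$ at distance at most $2$ by $R\vee R'$.
\item An \emph{extension} takes an uncovered vertex $v$ that has a short edge to a rectangle $R$ and a long edge to a covered vertex. It replaces $R$ by $R\vee\{v\}$, which increases $\phi$ by $1$.
\item A \emph{creation} takes an uncovered vertex $v$ that has two long edges to covered vertices, and adds the rectangle $\{v\}$.
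\end{itemize}
An extension \emph{uses} one long edge and a creation uses two. The end $v$ of a used edge is its \emph{head}, and the other end is its \emph{tail}. No edge is used twice.

We merge two large rectangles whenever this is possible. Failing that, we make any other merge. We use edges only when no merge is possible, and thus only when the rectangles are disjoint. We stop as soon as at least $KL/2$ edges have been used and no merge is possible.

The output of every move is regarded as a new rectangle. Each seed is \emph{held} by its singleton. When an edge is used, its tail is held by the current rectangle that contains it, and its head by the output of the move. The output of a move also holds everything held by its inputs. By \eqref{vee} and induction, every rectangle $Q$ in the process satisfies
\begin{equation}\label{held}
\phi(Q)\le2\,\#\{\text{seeds held by }Q\}+\#\{\text{heads held by }Q\}.
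\end{equation}
At most $KL/2+2$ edges are used. So if no two rectangles of some collection hold a common seed or head, then their semiperimeters sum to at most $2\kappa L+KL/2+2\le KL$.

In particular, the current rectangles never cover the torus. If no move were possible, then no uncovered vertex would have two covered neighbors, and $A$ would not percolate. Hence the process does reach the stopping rule. The final rectangles are disjoint, so each of them holds exactly those seeds, heads and tails that lie in it.

A \emph{piece} is a tiny or medium rectangle of the process that is either final or an input of a move with large output. In the second case the piece is \emph{absorbed} by that move. Distinct pieces hold nothing in common. Let $V$ be the union of the final large rectangles, $B$ the union of the final medium and large rectangles, and $U$ the union of all medium pieces. Then $B$ and $U$ are simple, and $|U|\le KLw$. We call the final tiny rectangles the \emph{dust}.

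\subsection{The dust}

\begin{lemma}\label{dust}
\begin{itemize}
\item[(i)] At most $2|A\setminus B|+\varepsilon L$ used edges have their tail in the dust and their head in $B$.
\item[(ii)] $K\le C_1(1+|B|/L^2)^2$, where $C_1$ depends only on $c$ and $\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Form a multigraph, with loops allowed, whose nodes are the dust rectangles and whose edges are the used edges with both ends in the dust. Call a used edge between the dust and $B$ a \emph{link}. For a component $D$ of the multigraph, let $n_D$, $e_D$, $k_D$ and $a_D$ be its numbers of rectangles, edges, links and seeds. We first show that
\begin{equation}\label{excess}
\sum_D\max(k_D-2,0)\le\varepsilon L.
\end{equation}

Take a rooted spanning tree of $D$, and attach the links to it as pendant edges. While at least three links remain, choose a lowest node with at least three links below it. Each branch descending from this node carries at most two links, so we can remove some of these branches that carry three or four links in total. In this way we obtain at least $(k_D-2)/4$ edge-disjoint subtrees, each with at least three links.

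A subtree with at most $h$ rectangles contains a tripod for $B$. By Lemma~\ref{simple}(iv), there are at most $L/\log N$ such subtrees over all components. Every other subtree contains at least $h$ edges of the spanning trees, so there are at most $KL/h$ of those. The sum in \eqref{excess} is thus at most $4L/\log N+4KL/h\le\varepsilon L$.

Suppose that $a_D=0$, and consider the first move whose output lies in a rectangle of $D$. This move has no input, so it is a creation. The tails of its two edges were covered earlier, so they are not in $D$. They are not in another component either, and hence they lie in $B$. Therefore $D$ contains a vertex counted by $n_2(B)$, and two links of $D$ have their heads in $D$.

It follows that in every component, with or without seeds, at most $2a_D+\max(k_D-2,0)$ links have their tail in $D$. Together with \eqref{excess}, this proves (i).

It also follows that there are at most $|A|+n_2(B)$ components, and so $\sum_Dk_D\le2|A|+2n_2(B)+L$. By \eqref{held} we have $2n_D\le2a_D+k_D+e_D$, and Lemma~\ref{sparse} gives $e_D\le3n_D/2+C_0$. These two inequalities imply
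\[
e_D\le6a_D+3k_D+4C_0.
\]
Every used edge is inside $B$, is a link, or is inside the dust. Hence
\[
KL/2\le e(B)+\sum_D(k_D+e_D)\le e(B)+C\bigl(|A|+n_2(B)+L\bigr),
\]
and (ii) follows from Lemma~\ref{simple}(i).
\end{proof}

\subsection{Blocked lines}

A move with large output is a \emph{birth}, a \emph{growth} or a \emph{fusion} according as it has zero, one or two large inputs. The \emph{gain} of a birth is the semiperimeter of its output. The gain of a growth is the increase in the semiperimeter of the large rectangle. All other moves have gain $0$. A birth gains at least $w$ and less than $2w$, and a growth gains less than $w$. By \eqref{vee}, the semiperimeters of the current large rectangles always sum to at most the gain so far.

Let $S$ be the total gain. Call a growth \emph{wasteful} if it merges a large rectangle with a piece that intersects it. Let $\omega$ be the number of wasteful moves, and let $e_V$ be the number of used edges with head in $V$.

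The gain of a birth or growth is at most the total semiperimeter of the pieces that it absorbs, plus $1$ if it is an extension. For a wasteful move this inequality is strict, by \eqref{vee}. The head of an extension with large output is held by no piece. So applying \eqref{held} to the absorbed pieces gives
\begin{equation}\label{S}
S\le2|A\cap V|+e_V-\omega\le KL .
\end{equation}

There are thus at most $KL/w$ births, and no more fusions than births. Call a move \emph{exceptional} if it is a birth, a fusion, or a growth that is immediately followed by a fusion. There are at most $3KL/w$ exceptional moves. Since fusions have priority, the large rectangles are pairwise disjoint both before and after any other move.

We divide the sequence of moves into \emph{epochs}. Each exceptional move is an epoch by itself. The remaining runs of moves are cut into \emph{regular} epochs, by closing an epoch when its gain reaches $w$ or the run ends. There are $O(L/w)$ epochs, and the gain $g_j$ of epoch $j$ is less than $2w$. Let $V_j$ be the union of the large rectangles after epoch $j$, with $V_0=\emptyset$. These sets increase to $V$.

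During a regular epoch $j$, each large rectangle $R$ grows to some $R'\supseteq R$, and the rectangles $R'$ are disjoint. For each column of $R'$ that misses $R$, the part of this column lying in the rows of $R$ is called a \emph{line} of epoch $j$. Rows of $R'$ that miss $R$ give lines in the same way. The epoch has exactly $g_j$ lines. They are disjoint subsets of $V_j\setminus V_{j-1}$, and all vertices of a line enter the large rectangle in the same move. Let $Z_j$ be the rest of $V_j\setminus V_{j-1}$, which consists of corner regions. Then
\begin{equation}\label{frames}
|Z_j|\le g_j^2,\qquad |V_j\setminus V_{j-1}|\le KLg_j.
\end{equation}
To an exceptional epoch $j$ we formally assign $g_j$ empty lines. There are then $S$ lines in all.

A line of epoch $j$ is \emph{open} if a long edge of $G$ joins it to $V_{j-1}$, and \emph{blocked} otherwise. A pair of vertices of $V$ is \emph{irregular} if, for some regular epoch $j$, both vertices lie in $V_j\setminus V_{j-1}$ or one of them lies in $Z_j$.

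The \emph{outline} of the process records, for each epoch, whether it is regular, its gain, and the list of large rectangles at its end. It determines $S$, the sets $V_j$, the lines and the irregular pairs. In the next lemma we range over the deterministic set of all outlines that can arise from any set of long edges and any percolating set of size at most $\kappa L$.

\begin{lemma}\label{outline}
\emph{Whp}, for every outline, at most $L/\log N$ irregular pairs are long edges of $G$, and the number of blocked lines is at least
\[
2L\int_0^{S/2L}e^{-\mu(x)}\,dx-o(L).
\]
\end{lemma}

\begin{proof}
An outline lists $O(L/w)$ rectangles for each of $O(L/w)$ epochs, so there are $\exp(O(L^{1/5}\log N))$ outlines. Fix one. By \eqref{frames} and Claim~\ref{rho}, the expected number of irregular long edges is at most
\[
\sum_jg_j^2\cdot O(1/L)+|V|\cdot\frac CL\Bigl(\frac{2Kw}{L}\Bigr)^{\delta}=O\bigl(L^{1-\delta/10}\bigr).
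\]
The first assertion follows from \eqref{ET} and the union bound.

Number the lines $1,\dots,S$ in the order of their epochs. If line $i$ belongs to epoch $j$, let $\nu_i$ be the expected number of long edges between it and $V_{j-1}$. By Claim~\ref{rho} we have $\nu_i=O(1)$. Since $\max_dp_d\to0$, the line is blocked with probability $e^{-\nu_i}+o(1)$. Different lines involve disjoint sets of vertex pairs, so they are blocked independently. By Hoeffding's inequality, the number of blocked lines falls more than $L^{3/4}$ below its mean with probability $\exp(-\Omega(L^{1/2}))$. Thus, \emph{whp}, every outline has at least $\sum_ie^{-\nu_i}-o(L)$ blocked lines.

It remains to compare $\nu_i$ with $\mu_i=\mu(i/2L)$, the value for a growing square. Suppose that line $s$ belongs to epoch $j$. The pairs counted by $\nu_1,\dots,\nu_s$ are distinct and lie inside $V_j$. This set is a union of rectangles with total semiperimeter at most $\min(s+2w,KL)$. So by Lemma~\ref{iso}, uniformly in $s\le S$,
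\begin{equation}\label{major}
\sum_{i\le s}\nu_i\le M(V_j)\le\sum_{i\le s}\mu_i+o(L).
\end{equation}
By convexity,
\[
\sum_{i\le S}e^{-\nu_i}\ge\sum_{i\le S}e^{-\mu_i}-\sum_{i\le S}e^{-\mu_i}(\nu_i-\mu_i).
\]
The weights $e^{-\mu_i}$ decrease and lie in $(0,1]$. Hence summation by parts and \eqref{major} bound the last sum from above by $o(L)$. Finally, $\sum_{i\le S}e^{-\mu_i}=2L\int_0^{S/2L}e^{-\mu(x)}\,dx+O(1)$.
\end{proof}

\subsection{Derivation of the lower bound}

From now on we assume that $G$ also satisfies the conclusion of Lemma~\ref{outline}.

\begin{lemma}\label{charge}
The process started from $A$ has at most $2|A|+\varepsilon L+o(L)$ blocked lines.
\end{lemma}

\begin{proof}
Let $E$ be the set of used edges with both ends in $V$. We shall charge almost every edge of $E$ to its own open line or its own wasteful move.

For $e\in E$, let $\tau(e)$ be the first move after which both ends of $e$ are held by large rectangles. We single out one end $z(e)$ as follows.
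\begin{itemize}
\item[(1)] If $\tau(e)$ is the move that uses $e$, then it is an extension with large output. We let $z(e)$ be the head of $e$.
\item[(2)] Otherwise $\tau(e)$ is a later move, and it absorbs a piece that holds an end of $e$. We let $z(e)$ be one such end, and we \emph{assign} $e$ to this piece.
\end{itemize}

Discard the following edges from $E$.
\begin{itemize}
\item The irregular edges. There are at most $L/\log N$ of them, by Lemma~\ref{outline}.
\item The edges assigned to medium pieces. They join $U$ to $B$, so there are at most $L/\log N$ of them, by Lemma~\ref{simple}(ii).
\item The edges assigned to a tiny piece to which another edge is also assigned. A tiny piece with $k\ge2$ assigned edges yields at least $k/3$ disjoint close pairs for $B$, and each edge is assigned at most once. So there are at most $3L/\log N$ such edges, by Lemma~\ref{simple}(iii).
\item All other edges $e$ for which $\tau(e)$ is exceptional. Each move accounts for at most two of these, so there are $O(L/w)$ of them.
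\end{itemize}
The set $E'$ of remaining edges has size $|E|-o(L)$.

For $e\in E'$, the move $\tau(e)$ is a growth in a regular epoch. A growth either uses one edge and absorbs no piece, or uses no edge and absorbs one piece. Hence $\tau$ is injective on $E'$.

Let $e=zz'\in E'$ with $z=z(e)$. Suppose that $\tau(e)$ lies in epoch $j$ and replaces the large rectangle $R$ by $R^+$. Then $z\in R^+$. If $z\in R$, then we are in case (2), since a head is uncovered until its edge is used. The absorbed piece then meets $R$, so $\tau(e)$ is wasteful.

Now suppose that $z\notin R$. The large rectangles are disjoint after the move, so $z$ was in no large rectangle before it. Thus $z\in V_j\setminus V_{j-1}$. By the definition of $\tau(e)$ we have $z'\in V_j$. As $e$ is not irregular, $z'\in V_{j-1}$ and $z\notin Z_j$. Therefore $z$ lies on an open line, and this line enters a large rectangle in the move $\tau(e)$. Different edges of $E'$ give different moves, and hence different lines.

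We conclude that the number of open lines is at least $|E|-\omega-o(L)$. By \eqref{S}, the number of blocked lines is at most
\[
S-|E|+\omega+o(L)\le2|A\cap V|+(e_V-|E|)+o(L).
\]
Here $e_V-|E|$ counts the used edges with head in $V$ and tail outside $V$. Such a tail lies either in a final medium rectangle or in the dust. There are at most $L/\log N$ edges of the first kind, by Lemma~\ref{simple}(ii). There are at most $2|A\setminus B|+\varepsilon L$ of the second kind, by Lemma~\ref{dust}(i). Since $V\subseteq B$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{main} and~\ref{zero}]
By \eqref{chain} and Proposition~\ref{upper}, it is enough to show that $m(G)\ge(\kappa-\varepsilon)L$ \emph{whp}. Choose $x_0$ such that $\int_0^{x_0}e^{-\mu(x)}\,dx\ge\kappa-\varepsilon/4$. Then choose $K\ge5\kappa$ with $K>C_1(2+x_0^2)^2$. The conclusions of Lemmas~\ref{sparse}, \ref{simple} and~\ref{outline} hold \emph{whp}. Assume that they do, and let $A$ be any percolating set with $|A|\le\kappa L$. If there is no such set, there is nothing to prove.

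The final large rectangles have total area at most $S^2/4$, and the final medium ones have total area at most $KLw\le L^2$. If $S<2x_0L$, then $|B|\le(x_0^2+1)L^2$, which contradicts Lemma~\ref{dust}(ii). Hence $S\ge2x_0L$. Lemmas~\ref{outline} and~\ref{charge} now give
\[
2|A|+\varepsilon L+o(L)\ge2L\int_0^{x_0}e^{-\mu(x)}\,dx\ge2(\kappa-\varepsilon/4)L.
\]
Thus $|A|\ge(\kappa-\varepsilon)L$ for large $N$.
\end{proof}

\section{Discussion and Conclusions}

We have found the asymptotic size of the smallest percolating set for two-neighbor bootstrap percolation on $\GG$, for every fixed $c>0$ and $0\le\alpha<2$. The graph with $\alpha=1$ was proposed in \cite{JKRS} as a model of cortical tissue. In that reading, a network of $n=N^2$ cells with threshold two can be activated completely by order $n^{1/4}$ stimuli, whereas the local connections alone would need order $n^{1/2}$. The recovery of isolated cells costs nothing to first order, as long as the stimuli can be timed.

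For simultaneous stimuli our answer is less precise. We have not shown that $m_0(G)/L$ converges, nor that it stays away from $\kappa$. An exact answer seems to require an optimal matching, in order, between runs of blocked rows and runs of blocked columns, which resembles the longest common subsequence problem. Other natural problems are the order of the fluctuations of $m(G)$, the borderline case $p_d=c/(d^2\log N)$, and the corresponding questions on tori of higher dimension.

\section{Appendix}

\subsection{The function $F$ is largest for squares}

Put $f(t)=t^{-\alpha}$. Integrating over the difference $u-v$ in \eqref{F} gives
\[
F(a,b)=2c\int_0^a\!\!\int_0^b(a-x)(b-y)f(x+y)\,dy\,dx.
\]
For $a\ge b>0$ it follows that
\[
\frac{\partial_bF-\partial_aF}{2c}=\int_0^a\!\!\int_0^b\bigl((a-x)-(b-y)\bigr)f(x+y)\,dy\,dx .
\]
Let $I=\int_0^b\int_0^bf(x+y)\,dy\,dx$. By symmetry in $x$ and $y$, the region $x\le b$ contributes $(a-b)I$. In the region $x>b$ the integrand is at least $-bf(b+y)$, because $f$ is non-increasing. So this region contributes at least
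\[
-(a-b)\,b\int_0^bf(b+y)\,dy\ge-(a-b)I.
\]
Hence $\partial_bF\ge\partial_aF$ for $a\ge b$. As $F$ is symmetric, $F(a,b)\le F(\frac{a+b}2,\frac{a+b}2)$.

Next, \eqref{gamma} can be written as
\begin{equation}\label{gamma2}
\gamma=2\int_0^1\!\!\int_0^1(1-x)f(x+y)\,dy\,dx.
\end{equation}
By scaling, $\partial_aF(t,t)=\partial_bF(t,t)=c\gamma t^\beta=\mu(t)$. Therefore $F(t,t)=2\int_0^t\mu(x)\,dx$, which gives the bound used in Lemma~\ref{iso}.

\subsection{The constant $\gamma$}

By symmetry we may replace $2(1-x)$ by $2-x-y$ in \eqref{gamma2}. The substitution $t=x+y$ then gives
\[
\gamma=\int_0^1t^{1-\alpha}(2-t)\,dt+\int_1^2t^{-\alpha}(2-t)^2\,dt.
\]
For $\alpha=0$ this is $\frac23+\frac13=1$. For $\alpha=1$ it is $\frac32+(4\ln2-\frac52)=4\ln2-1$.

\begin{thebibliography}{99}

\bibitem{AL} M. Aizenman and J. L. Lebowitz, Metastability effects in bootstrap percolation, \emph{J. Phys. A} 21 (1988), 3801--3813.

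\bibitem{AK} O. Angel and B. Kolesnik, Large deviations for subcritical bootstrap percolation on the random graph, arXiv:1705.06815.

\bibitem{BP} J. Balogh and G. Pete, Random disease on the square grid, \emph{Random Structures Algorithms} 13 (1998), 409--422.

\bibitem{CLR} J. Chalupa, P. L. Leath and G. R. Reich, Bootstrap percolation on a Bethe lattice, \emph{J. Phys. C} 12 (1979), L31--L35.

\bibitem{CFKR} A. Coja-Oghlan, U. Feige, M. Krivelevich and D. Reichman, Contagious sets in expanders, \emph{Proc. 26th ACM--SIAM Symposium on Discrete Algorithms} (2015), 1953--1987.

\bibitem{CG} T. Coker and K. Gunderson, A sharp threshold for a modified bootstrap percolation with recovery, \emph{J. Stat. Phys.} 157 (2014), 531--570.

\bibitem{ET} P. Erd\H os and P. Tetali, Representations of integers as the sum of $k$ terms, \emph{Random Structures Algorithms} 1 (1990), 245--261.

\bibitem{FKR} U. Feige, M. Krivelevich and D. Reichman, Contagious sets in random graphs, \emph{Ann. Appl. Probab.} 27 (2017), 2675--2697.

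\bibitem{GEG} G. Ghasemiesfeh, R. Ebrahimi and J. Gao, Complex contagion and the weakness of long ties in social networks: revisited, \emph{Proc. 14th ACM Conference on Electronic Commerce} (2013).

\bibitem{Hol} A. E. Holroyd, Sharp metastability threshold for two-dimensional bootstrap percolation, \emph{Probab. Theory Related Fields} 125 (2003), 195--224.

\bibitem{JKRS} S. Janson, R. Kozma, M. Ruszink\'o and Y. Sokolov, A modified bootstrap percolation on a random graph coupled with a lattice, arXiv:1507.07997.

\bibitem{JLTV} S. Janson, T. {\L}uczak, T. Turova and T. Vallier, Bootstrap percolation on the random graph $G_{n,p}$, \emph{Ann. Appl. Probab.} 22 (2012), 1989--2047.

\bibitem{NW} M. E. J. Newman and D. J. Watts, Scaling and percolation in the small-world network model, \emph{Phys. Rev. E} 60 (1999), 7332--7342.

\bibitem{TV} T. S. Turova and T. Vallier, Bootstrap percolation on a graph with random and local connections, arXiv:1502.01490.

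\end{thebibliography}

\end{document}
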